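# Sharp error bounds for the fluid approximation of speed scaling in bandwidth-sharing networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A congested bandwidth-sharing network has to be emptied at minimum holding and energy cost while new flows keep arriving. Arrivals are Poisson, sizes are exponential, and each link can run at any speed $s\ge 0$ at power $\kappa s^\gamma$, with $\gamma>1$. We determine the worst-case order of the error made by the fluid approximation of this problem. In any fixed network with $n$ initial flows, the stochastic and fluid optimal costs are of order $n^{2-1/\gamma}$. They differ by $O(n^{1-1/\gamma}\log n)$ if $\gamma\le2$, and by $O(n^{4/3-5/(3\gamma)})$ if $\gamma>2$. Both orders are attained on linear networks with two links. For $\gamma\le 2$, re-solving the fluid problem after each event achieves the bound. For $\gamma>2$ this policy remains asymptotically optimal but can miss the bound by a polynomial factor. The bound is then achieved by solving the fluid problem once and keeping a random safety stock.

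## I. INTRODUCTION

Speed scaling trades delay for energy by adapting service rates to the backlog. For a single queue with one class, the stochastic control problem is well understood [6], [14], and fluid value functions are known to be useful approximations [5]. For networks in which jobs visit servers one after another, constant-factor guarantees on the long-run average cost were obtained in [13] and made independent of the network in [9].

In a bandwidth-sharing network a flow uses all the links of its route simultaneously. Brun, Ben Cheikh and Prabhu [4] posed the problem of draining such a network with speed scaling. Following the approach of [1], they replaced the Markov decision process by a fluid control problem, to be re-solved at review instants. They solved the fluid problem for one link. Their evidence for the quality of the approximation, on one and two links, was numerical.

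The classical asymptotic optimality theorems for fluid policies [2], [10] concern bounded service rates. Here the speeds grow with the backlog, and so does the cost of a fluctuation in speed when $\gamma>2$. Logarithmic error bounds are known for related problems, such as particular fixed-speed networks [11] and revenue management under a non-degeneracy condition [7]. To our knowledge, no error bound was known for the problem of [4].

This paper determines how accurate the fluid model is on an arbitrary network, and how its solution should be implemented.

### A. Contributions and organization of the paper

We assume throughout that speeds are unbounded, as in the analytical part of [4]. Let $J(x)$ and $V(x)$ be the stochastic and fluid optimal costs from a state $x$ with $n\ge2$ flows. Our main result is that, for every network,

$$
0\le J(x)-V(x)\le C\begin{cases} n^{1-1/\gamma}\log n, & 1<\gamma\le 2,\\ n^{4/3-5/(3\gamma)}, & \gamma>2,\end{cases}\tag{1}
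$$

and that neither order can be improved. The constant $C$ depends on the network and its parameters but not on $x$. No non-degeneracy assumption is needed. The worst-case relative error is thus of order $(\log n)/n$ up to quadratic power, and of order $n^{-8/9}$ for cubic power.

Section II describes the model. Section III shows that, in any network, there is an optimal fluid control whose marginal link powers are Lipschitz in time and whose rates have bounded variation. Section IV uses these two properties to analyze two policies and prove (1). Section V gives the matching lower bounds. It also shows that re-solving after each event achieves (1) on all networks only if $\gamma\le2$. Section VI concludes.

## II. MODEL DESCRIPTION

### A. Stochastic model

There are $N$ classes and finitely many links. Class $i$ uses a non-empty set of links $\mathcal L_i$. Its flows arrive according to a Poisson process of rate $\lambda_i>0$, have exponential sizes of mean $1/\mu_i$, and cost $c_i>0$ per unit of time in the system. All arrival processes and sizes are independent.

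If class $i$ receives bandwidth $u_i$, its departure rate is $r_i=\mu_iu_i$. Set $A_{li}=\kappa^{1/\gamma}/\mu_i$ for $l\in\mathcal L_i$, and $A_{li}=0$ otherwise, where $\kappa>0$. The power consumed is

$$W(r)=\sum_l y_l^\gamma,\qquad y=Ar .$$

We call $y_l$ the speed of link $l$ and $p_l=\gamma y_l^{\gamma-1}$ its price. The vector of route prices is $\pi=A^{\mathsf T}p=\nabla W(r)$.

Let $X(t)$ be the vector of numbers of flows. A policy chooses departure rates $R(t)\ge0$, with $R_i=0$ when class $i$ is empty. It may use the past and may randomize, but it does not know the sizes. If $\tau$ is the first time at which $X=0$, the optimal cost is

$$J(x)=\inf\ \mathbb E_x\int_0^\tau \big(c\cdot X+W(R)\big)\,dt .$$

Under a policy of finite cost, $\tau$, $\int_0^\tau|X|\,dt$ and the number of jumps before $\tau$ are integrable. This justifies Dynkin's formula for the Lipschitz test functions used below.

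We write $|\cdot|$ for the $\ell_1$ norm and

$$\beta=1-1/\gamma .$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $A,\lambda,\mu,c,\gamma$. The same holds for $C$ and $\delta$, which may change from line to line. For example, $W(r)\asymp|r|^\gamma$.

For $Y,y\ge0$, let $D(Y,y)=Y^\gamma-y^\gamma-\gamma y^{\gamma-1}(Y-y)\ge0$. Then

$$W(R)=W(r)+\pi\cdot(R-r)+\sum_lD\big((AR)_l,y_l\big).\tag{2}$$

Homogeneity and Taylor's formula give

$$D(Y,y)\lesssim |Y-y|^\gamma+\mathbf 1_{\{\gamma>2\}}\,y^{\gamma-2}(Y-y)^2,\tag{3}$$

$$D(Y,y)\lesssim y^{\gamma-2}(Y-y)^2\qquad\text{if } y>0 \text{ and } |Y-y|\le y.\tag{4}$$

### B. Fluid model

A fluid control from $x\in\mathbb R_+^N$ consists of a horizon $T$ and rates $r(t)\ge0$ such that

$$\dot x(t)=\lambda-r(t),\qquad x(t)\ge0,\qquad x(0)=x,\qquad x(T)=0 .$$

Its cost is $\int_0^T(c\cdot x(t)+W(r(t)))\,dt$, and $V(x)$ is the infimum of this cost. By Jensen's inequality, its energy is at least

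$$T\,W(\lambda+x/T)\gtrsim T+|x|^\gamma T^{1-\gamma}.\tag{5}$$

**Lemma II.1.** *The function $V$ is non-decreasing and convex, and $V(x)\asymp|x|^{1+\beta}$ for $|x|\ge1$. For $x\in\mathbb N^N$, we have $V(x)\le J(x)\lesssim|x|^{1+\beta}$.*

*Proof:* A control can be used from a smaller initial state by capping $r_i$ at $\lambda_i$ when class $i$ is empty. Hence $V$ is non-decreasing.

Take a policy of finite cost, and set
$$\sigma(t)=\mathbb P(\tau>t),\qquad \bar x(t)=\mathbb EX(t\wedge\tau),\qquad \bar r(t)=\mathbb E[R(t)\mid\tau>t].$$
Then $\dot{\bar x}=\sigma(\lambda-\bar r)$ and $\bar x(t)\to0$. In the time variable $s=\int_0^t\sigma$, the rates $\bar r$ form a fluid control with horizon $\mathbb E\tau$. By Jensen's inequality and $\sigma\le1$, the cost of the policy is at least

$$\int\big(c\cdot\bar x+\sigma W(\bar r)\big)\,dt\ \ge\int\big(c\cdot\bar x+W(\bar r)\big)\,ds\ \ge V(\bar x(0)).$$

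Thus $J\ge V$. The same argument, applied to a random choice between fluid controls from two initial states, proves convexity.

Let $n=|x|\ge1$. A straight path of duration $n^\beta$ costs $O(n^{1+\beta})$. Conversely, if $|x(\cdot)|$ first equals $n/2$ at time $t$, the cost is $\gtrsim nt+n^\gamma t^{1-\gamma}\gtrsim n^{1+\beta}$.

Finally, when $k\geq 1$ flows are present, serve one non-empty class at rate $2|\lambda|+k^{1-\beta}$. The cost rate is $O(k)$, and the function $\sum_{j\le k}j^\beta$ has drift at most $-k$. Hence $J(x)\lesssim|x|^{1+\beta}$. ∎

## III. STRUCTURE OF THE OPTIMAL FLUID CONTROL

**Theorem III.1.** *For every $x\in\mathbb R_+^N$ with $n=|x|\ge1$, there is a right-continuous optimal fluid control such that:*

1. *every link price is Lipschitz in time, with a constant that depends only on $A$ and $c$;*
2. *$c\cdot r(t)=\sum_ic_i\mu_iu_i(t)$ is non-increasing;*
3. *$T\asymp n^\beta$, $\ \sup_t|p(t)|\lesssim n^\beta$ and $\sup_t|r(t)|\lesssim n^{1-\beta}$;*
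4. *the total variation of $r$ is $O(n^{1-\beta})$.*

On one link these properties reflect the $c\mu$ rule of [4]. In a general network they will allow us to work without knowing when, or how often, each class is empty. The proof is an interchange argument on a time grid. It uses the decomposition of a vector into sign-compatible elementary vectors [12].

**Proposition III.1.** *There is a constant $K$, depending only on $A$ and $c$, with the following property. Fix $x$, $T$ and a step $h=T/M$. Among the controls that take constant values $r^1,\dots,r^M$ on the successive steps, there is an optimal one with*

$$|p^{k+1}-p^k|\le Kh,\qquad c\cdot r^{k+1}\le c\cdot r^k,\qquad \sum_{k<M}|r^{k+1}-r^k|\le K\max_k|r^k| .$$

*Proof:* Say that $\xi\in\mathbb R^N$ *conforms* to $d$ if every non-zero coordinate of $(\xi,A\xi)$ has the same strict sign as the corresponding coordinate of $(d,Ad)$. The vectors that conform to $d$ form a pointed polyhedral cone containing $d$. Only finitely many such cones exist. Let $\mathcal E$ be the finite set of unit vectors that span their extreme rays, and choose $c'$ with $c'\cdot\xi\ne0$ for all $\xi\in\mathcal E$.

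Write $x^k=x(kh)$. The optimal step controls form a non-empty compact set. Choose one that minimizes $\sum_kc'\cdot x^k$.

Fix $k<M$, let $d=r^{k+1}-r^k$, and let $\xi\in\mathcal E$ conform to $d$. Replace $r^k$ by $r^k+\epsilon\xi$ and $r^{k+1}$ by $r^{k+1}-\epsilon\xi$. The only grid state that changes is $x^k$, which becomes $x^k-\epsilon h\xi$.

This change is feasible for small $\epsilon>0$. Indeed, if $\xi_i<0$ then $r_i^k>0$. If $\xi_i>0$ then $r_i^{k+1}>0$ and

$$2x_i^k=x_i^{k-1}+x_i^{k+1}+hd_i>0 .$$

The derivative of the cost at $\epsilon=0$ is $h(p^k-p^{k+1})\cdot A\xi-h^2c\cdot\xi$, and it must be non-negative. Since $p_l^{k+1}-p_l^k$ has the sign of $(Ad)_l$, we obtain

$$\sum_l|p_l^{k+1}-p_l^k|\,|(A\xi)_l|\le-h\,c\cdot\xi .\tag{6}$$

The vector $d$ is a non-negative combination of such vectors $\xi$, so $c\cdot d\le0$. If $p_l^{k+1}\ne p_l^k$, one of them has $(A\xi)_l\neq0$. As $\mathcal E$ is finite, (6) gives the bound on the prices.

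If $c\cdot\xi=0$, then (6) forces $A\xi=0$. The change then preserves the cost, and our choice of control gives $c'\cdot\xi<0$. Consequently, for a small $\epsilon_0>0$ that depends only on $\mathcal E$, $c$ and $c'$, the vector $\tilde c=c+\epsilon_0c'$ satisfies $\tilde c\cdot\xi\le-\delta$ for every $\xi\in\mathcal E$ that conforms to $d$. Hence $\delta|d|\le-\tilde c\cdot d$. The right-hand side telescopes when summed over $k$. ∎

*Proof of Theorem III.1:* Averaging a control over the steps of a fine grid preserves feasibility, does not increase the energy, and changes the holding cost arbitrarily little. There is therefore a minimizing sequence of controls as in Proposition III.1, with steps tending to zero.

By (5), their horizons stay in a compact subset of $(0,\infty)$. Their energies are bounded, so the bound on price increments makes their rates uniformly bounded. Their total variations are then bounded too. Helly's selection theorem gives a pointwise limit, which is optimal by dominated convergence. Its right-continuous version satisfies 1 and 2, and has variation $O(\sup_t|r(t)|)$. For the last point, note that the link speeds converge uniformly and that $|r|\asymp|Ar|$.

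From (5) and $V(x)\lesssim n^{1+\beta}$ we get $T\gtrsim n^\beta$. The remaining cost $v(t)=V(x(t))$ satisfies $\dot v\le-\delta v^{1/(1+\beta)}$ as long as $|x(t)|\ge1$. Hence $|x(t)|$ reaches $1$ within time $O(n^\beta)$. The remaining cost is then $O(1)$, and by (5) so is the remaining time. Thus $T\asymp n^\beta$.

At some time we have $W(r)\le V(x)/T\lesssim n$, and so $|p|\lesssim n^\beta$. Property 1 extends this bound to $[0,T]$. Properties 3 and 4 follow. ∎

From now on, *the* optimal control from $x$ means one constructed in this way.

## IV. IMPLEMENTATION OF THE FLUID POLICY

### A. Continuous review

Let $\bar r(x)$ be the initial rate of the optimal fluid control from $x$. In state $x$, the *continuous-review policy* uses the rates $R_i=\bar r_i(x)\mathbf 1_{\{x_i>0\}}$. It is the version of the review policy of [4] that always uses the current state. We denote its cost by $J^{\rm cr}$.

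**Theorem IV.1.** *In every network, for $x\in\mathbb N^N$ with $n=|x|\ge2$,*

$$J^{\rm cr}(x)-V(x)\lesssim\begin{cases}n^{1-1/\gamma}\log n,&\gamma\le2,\\ n^{2-3/\gamma},&\gamma>2.\end{cases}$$

In particular, this policy is asymptotically optimal for every $\gamma$. The proof rests on a bound for the curvature of $V$ that holds up to the boundary of the state space. Set $Q(m)=m^{\max(2\beta-1,\,0)}$, so that $Q\equiv1$ when $\gamma\le2$.

**Lemma IV.1.** *At every $x\in\mathbb N^N$ with $n=|x|\ge1$, the function $V$ has a subgradient $\theta\ge0$ such that, whenever $x\pm e_i\ge0$,*

$$V(x\pm e_i)-V(x)\mp\theta_i\ \lesssim\ \min\{Q(n),\,n^\beta/x_i\}.\tag{7}$$

*Here $n^\beta/0=\infty$.*

*Proof:* First let $x$ be a real vector with positive coordinates and $n=|x|\ge1$, and take its optimal control. Let $t_i$ be the first time at which $\int_0^{t_i}r_i=x_i$, and set

$$\theta_i=\frac1{x_i}\int_0^{t_i}\big(\pi_i(t)+c_it\big)r_i(t)\,dt .$$

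By Theorem III.1, $0\le\theta_i\lesssim n^\beta$.

For $|z|\le x_i$, multiplying $r_i$ by $1+z/x_i$ on $[0,t_i]$ gives a control from $x+ze_i$. We use (2) and (4), together with $A_{li}r_i\le y_l$. The terms $D$ add up to $O\big((z/x_i)^2\int_0^{t_i}\pi_ir_i\big)$, so

$$V(x+ze_i)\le V(x)+z\theta_i+Cz^2n^\beta/x_i .\tag{8}$$

Since $V$ is convex, it follows that $V$ is differentiable at $x$ with gradient $\theta$.

There is a time $s$ with $\pi_i(s)+c_is\le\theta_i$. Since $T\gtrsim1$, this time lies in a subinterval of $[0,T]$ of fixed length. Prices are Lipschitz, so $\pi_i(t)+c_it\le\theta_i+C$ on that subinterval. Serve $z\in[0,2]$ additional units of class $i$ uniformly over it. By (2) and (3),

$$V(x+ze_i)\le V(x)+z\theta_i+CQ(n).\tag{9}$$

Suppose that $x'=x-e_i$ also has positive coordinates and that $|x'|\ge1$. Apply (9) at $x'$ with $z=2$, and use $\partial_iV(x')\le V(x)-V(x')$. This gives

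$$V(x-e_i)-V(x)\le V(x)-V(x+e_i)+CQ(n)\le-\theta_i+CQ(n).\tag{10}$$

Now let $x$ be an integer vector. Apply (8)–(10) at $x+\epsilon\mathbf 1$ and let $\epsilon\downarrow0$. Monotonicity and convexity imply that $V(x'+\epsilon\mathbf 1)\to V(x')$ for every $x'\geq0$. Any limit point of the gradients is therefore a subgradient at $x$ that satisfies (7). The only case not covered by (10) is $x=e_i$, where (8) suffices. ∎

*Proof of Theorem IV.1:* Fix a state $x\ne0$, its optimal control, and $\theta$ as in the lemma. Along the optimal path,

$$V(x)-\int_0^t\big(c\cdot x(s)+W(r(s))\big)ds=V(x(t))\ge V(x)+\theta\cdot\int_0^t(\lambda-r(s))\,ds .$$

Dividing by $t$ and letting $t\downarrow0$ gives

$$c\cdot x+W(\bar r)+\theta\cdot(\lambda-\bar r)\le0.\tag{11}$$

Serving an infinitesimal extra amount of class $i$ near time $0$ shows that $\theta_i\le\pi_i(0)$. Also, $\bar r_i\le\lambda_i$ when $x_i=0$, so $0\le\bar r-R\le\lambda$. By (2) and (3),

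$$W(R)\le W(\bar r)-\theta\cdot(\bar r-R)+CQ(|x|).$$

Let $\mathcal G$ be the generator of $X$ under the policy. Combining the last bound with (7) and (11), we obtain

$$c\cdot x+W(R)+\mathcal GV(x)\ \lesssim\ Q(|x|)+\sum_iR_i\min\{Q(|x|),|x|^\beta/x_i\}.\tag{12}$$

As $V\ge0$, Dynkin's formula with localization bounds $J^{\rm cr}-V$ by the expected integral of the right-hand side up to $\tau$. We estimate its two terms, starting from $n$ flows.

*First term.* The right-hand side of (12) is $O(|x|^{1-\beta}Q(|x|))=o(|x|)$. Hence $\mathcal GV\le-\delta|x|$ outside a finite set $\{|x|\le n_0\}$. Choose $a\in(0,1)$ such that $V^a\asymp|x|^\beta Q(|x|)$. By concavity, outside that set,

$$\mathcal G(V^a)\le aV^{a-1}\mathcal GV\le-\delta Q(|x|).$$

By (11), in every non-zero state some class has $\bar r_i>\lambda_i$, and this class is non-empty. So from any state of the finite set, the process reaches $0$ by consecutive departures with probability bounded below. The expected time spent in that set before $\tau$ is therefore $O(1)$. Dynkin's formula now gives

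$$\mathbb E\int_0^\tau Q(|X|)\,dt\lesssim n^\beta Q(n).\tag{13}$$

The same argument with $a=\beta/(1+\beta)$ gives $\mathbb E\tau\lesssim n^\beta$.

*Second term.* Its expected integral is the expected sum of $\min\{Q(|X|),|X|^\beta/X_i\}$ over all departures, where $i$ is the departing class and $X$ the state just before.

For $m>n$, the number of departures from level $|X|=m$ equals the number of arrivals into that level. By (13), these departures contribute $O(n^\beta Q(n))$.

A departure with $|X|\le n$ and $X_i=k$ contributes at most $\min\{Q(n),n^\beta/k\}$. The number of class-$i$ departures from level $k$ equals the number of class-$i$ arrivals into it, plus one if $k\le x_i$. These departures thus contribute at most

$$\sum_i\sum_{k\le x_i}\frac{n^\beta}{k}+|\lambda|\,Q(n)\,\mathbb E\tau\ \lesssim\ n^\beta\log n+n^\beta Q(n).$$

Since $n^\beta Q(n)=n^{2-3/\gamma}$ for $\gamma>2$, the theorem follows. ∎

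### B. Tracking with a safety stock

For an initial backlog of order $n$, set

$$q=n^{2\beta-1}=n^{1-2/\gamma}.$$

This is the order of the second derivative of the power of a busy link. It is large when $\gamma>2$, which we assume in this subsection. Keeping about $b$ flows of a class in stock allows its rate to fluctuate by only $1/b$, at a total cost of order $b+q/b^2$ per unit of time. This is the power–delay tradeoff of Berry and Gallager [3], and it suggests taking

$$b=q^{1/3}.$$

Safety stocks are a standard device [10], [11]. The policy below randomizes the stock in such a way that its mean rates equal the fluid rates exactly.

Compute the optimal fluid control $(T,r)$ from $x$ once. As before, let $t_i$ be the first time at which $\int_0^{t_i}r_i=x_i$. Set

$$m_i^{\rm o}(t)=1+x_i-\int_0^{t\wedge t_i}r_i,\qquad m_i^{\rm n}(t)=2+x_i(t)-m_i^{\rm o}(t).$$

Both quantities are at least $1$. Let $B$ have the law $\mathbb P(B=k)\propto(k+1)^2e^{-k/b}$, $k\ge0$. Let $\nu_{i,t}$ be the law of $\Pi+B$, where $\Pi$ is Poisson with mean $m_i^{\rm n}(t)$ and independent of $B$. We put $\nu_{i,t}(-1)=0$.

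The *tracking policy* splits each class $i$ into two groups. Both contain dummy flows, whose service is only simulated.

- The *old group* starts with the $x_i$ initial flows and one dummy. It is served during $[0,t_i)$, each member at rate $r_i(t)/m_i^{\rm o}(t)$.
- The *new group* starts with a number of dummies drawn from $\nu_{i,0}$, and receives all arrivals. It is served during $[t_i,T)$. When it has $k$ members, they share equally the rate $r_i(t)\,\nu_{i,t}(k-1)/\nu_{i,t}(k)$.

After time $T$, the remaining real flows are drained as in Lemma II.1. Before $T$, each class uses only its own counts. We denote the cost of this policy by $J^{\rm tr}$.

**Theorem IV.2.** *Let $\gamma>2$. In every network, for $x\in\mathbb N^N$ with $n=|x|\ge2$,*

$$J^{\rm tr}(x)-V(x)\lesssim n^{4/3-5/(3\gamma)} .$$

The proof uses the following lemma. The ratio $\nu(k-1)/\nu(k)$ is the one that defines the discrete Fisher information of [8], and we use its standard projection property under convolution.

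**Lemma IV.2.** *Run the policy on $[0,T]$, ignoring any earlier visit to $0$. Let $\hat R_i$ be the rate of class $i$, dummies included. At time $t$, the size of the old group is binomial with mean $m_i^{\rm o}(t)$, and the size of the new group has law $\nu_{i,t}$. Moreover, $\mathbb E\hat R_i(t)=r_i(t)$ and, for $s\in\{2,\gamma\}$,*

$$\mathbb E|\hat R_i(t)-r_i(t)|^s\lesssim r_i(t)^s\times\begin{cases}1/m_i^{\rm o}(t),&t<t_i,\\ \min\{1/(1+x_i(t)),\ b^{-2}\},&t_i\le t<T.\end{cases}$$

*Proof:* We drop the index $i$. Members of the old group survive independently, with probability $m^{\rm o}(t)/m^{\rm o}(0)$. A binomial or Poisson variable $S$ with mean $m\ge1$ satisfies $\mathbb E|S/m-1|^s\lesssim m^{-s/2}\le1/m$. This settles the old group.

For the new group, let $r^{\rm n}=r\mathbf 1_{\{t\ge t_i\}}$. Substituting $\nu_t$ in the forward equation gives

$$\dot\nu_t(k)=(\lambda-r^{\rm n})\big(\nu_t(k-1)-\nu_t(k)\big).$$

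This identity holds because $\dot m^{\rm n}=\lambda-r^{\rm n}$. The process does not explode, since its birth rate is constant. Hence $\nu_t$ is its law.

Let $S=\Pi+B$ and $\ell=\nu_t(S-1)/\nu_t(S)$. Then $\mathbb E\ell=1$, and writing out the convolution shows that

$$\ell=\mathbb E\Big[\frac{\Pi}{m^{\rm n}}\,\Big|\,S\Big]=\mathbb E\Big[\frac{e^{1/b}B^2}{(B+1)^2}\,\Big|\,S\Big].$$

By Jensen's inequality, the first expression gives $\mathbb E|\ell-1|^s\lesssim1/m^{\rm n}$, and $m^{\rm n}=1+x(t)$ for $t\ge t_i$. The variable in the second expression is bounded and differs from $1$ by $O(1/b+1/(B+1))$. Since $\mathbb E(B+1)^{-2}\asymp b^{-2}$, it gives $\mathbb E|\ell-1|^s\lesssim b^{-2}$. ∎

*Proof of Theorem IV.2:* Charging for the dummies and ignoring visits to $0$ before $T$ can only increase the cost.

The mean size of class $i$ is then $x_i(t)+2+\mathbb EB$, so the additional holding cost on $[0,T]$ is $O(bT)$. The number of flows left at time $T$ has second moment $O(b^2)$. By Lemma II.1, draining them costs $O(b^{1+\beta})=O(bn^\beta)$.

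For the energy we use (2), whose linear term has mean zero. By Theorem III.1, $y_l^{\gamma-2}\lesssim q$ and $r_i^\gamma\lesssim qr_i^2$. We also have $r_i^2\le2\lambda_i^2+2(r_i-\lambda_i)_+^2$. So (3) and Lemma IV.2 bound the additional energy by a constant times

$$q\sum_i\left[\int_0^{t_i}\frac{r_i^2}{m_i^{\rm o}}\,dt+\int_0^T\frac{(r_i-\lambda_i)_+^2}{1+x_i(t)}\,dt+\frac{T}{b^2}\right].$$

The first integral is at most $\sup_tr_i(t)\,\log(1+x_i)\lesssim n^{1-\beta}\log n$. The second equals

$$-\int_0^T(r_i-\lambda_i)_+\,d\log(1+x_i(t)).$$

Integrate it by parts. The supremum and the total variation of $r_i$ are $O(n^{1-\beta})$, and $x_i(t)\lesssim n$. So it is also $O(n^{1-\beta}\log n)$.

Since $qn^{1-\beta}=n^\beta$, we conclude that

$$J^{\rm tr}-V\lesssim n^\beta\big(\log n+b+q/b^2\big)\lesssim n^\beta q^{1/3}=n^{4/3-5/(3\gamma)}.\qquad∎$$

Lemma II.1 and Theorems IV.1 and IV.2 together prove (1).

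## V. LOWER BOUNDS

In the two-link linear network, class 0 uses both links, and class $l$ uses only link $l$, for $l=1,2$.

**Theorem V.1.** *The following bounds hold for all large $n$.*

1. *Let $\gamma>2$. Consider any network in which a class $j$ satisfies $c_j\mu_j<c_i\mu_i$ for all $i\ne j$, and some route contains some but not all of the links of $\mathcal L_j$. Then*
$$J(ne_j)-V(ne_j)\gtrsim n^{4/3-5/(3\gamma)} .$$
2. *Let $\gamma>1$. In the two-link linear network with $\lambda_i=\mu_i=c_i=\kappa=1$,*
$$J(n,n,n)-V(n,n,n)\gtrsim n^{1-1/\gamma}\log n .$$
3. *Let $\gamma>2$. Remove class 2 from the network of part 2, and set $c_1=2$. Then*
$$J^{\rm cr}(ne_0)-J(ne_0)\gtrsim n^{3/2-2/\gamma}.$$

Parts 1 and 2 show that (1) is sharp. Part 1 covers every linear network with at least two links whose long route has strictly the smallest index $c\mu$. The exponent in part 3 exceeds that of (1) for every $\gamma>2$.

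The idea is that two links which are balanced in the fluid model are driven out of balance by noise. The imbalance must be paid for in either holding cost or energy. We first express the excess cost of a policy as an integral of non-negative terms.

### A. The excess cost of a policy

A *costate* for a fluid control $(T,r)$ is a Lipschitz function $\theta:[0,T]\to\mathbb R^N$ such that

$$\theta\le\pi,\qquad(\pi-\theta)\cdot r=0,\tag{14}$$

$$c+\dot\theta\ge0,\qquad(c+\dot\theta)\cdot x(t)=0\quad\text{a.e.},\tag{15}$$

$$c\cdot x(t)+W(r)+\theta\cdot(\lambda-r)=0.\tag{16}$$

For $t>T$ we set $x(t)=0$ and freeze $\theta,r,y,\pi$ at their values at $T$. Conditions (14)–(16) then remain true. For a state $X$ and rates $R\geq 0$, let $Y=AR$ and

$$g=(c+\dot\theta)\cdot X+(\pi-\theta)\cdot R+\sum_lD(Y_l,y_l).$$

Every term of $g$ is non-negative.

**Lemma V.1.** *If a fluid control from $x$ has a costate, then the cost $\hat J$ of any policy satisfies*

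$$\hat J(x)-V(x)\ge\mathbb E\left[\int_0^\tau g\,dt+\int_\tau^\infty c\cdot x(t)\,dt\right].$$

*Proof:* We may assume that $\hat J$ is finite. By (2), (14) and (16),

$$c\cdot X+W(R)+\dot\theta\cdot X+\theta\cdot(\lambda-R)=g-c\cdot x(t).$$

Dynkin's formula for $\theta(t)\cdot X(t)$ gives

$$\hat J=\theta(0)\cdot x+\mathbb E\int_0^\tau\big(g-c\cdot x(t)\big)dt .$$

Along the fluid control itself, $g=0$. Its cost is therefore $\theta(0)\cdot x-\int_0^\infty c\cdot x(t)\,dt$, and this is at least $V(x)$. Subtracting proves the lemma. ∎

In each application there will be two links, labelled 1 and 2, and a time $t_*\asymp n^\beta$ with $t_*<T$. Writing $w_i=A_{1i}-A_{2i}$, they will satisfy

$$w\cdot x(t)=0,\qquad y_1(t)\asymp y_2(t)\asymp n^{1-\beta},\qquad|x(t)|\gtrsim n\qquad(0\le t\le t_*).\tag{17}$$

The imbalance $Z=w\cdot X$ then starts at $0$ and has drift $(y_1-Y_1)-(y_2-Y_2)$.

The conjugate $\phi(p)=\sup_{Y\ge0}(pY-Y^\gamma)$ is proportional to $p^{1/\beta}$, so $\phi''(p)\asymp1/q$ when $p\asymp n^\beta$. For $l=1,2$ and $a=o(n^\beta)$,

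$$a(Y-y_l)-D(Y,y_l)\le\phi(p_l+a)-\phi(p_l)-a\phi'(p_l)\lesssim a^2/q .$$

Applying this with $\pm2a$, we find a constant $C_1$ such that, on $[0,t_*]$,

$$g/2\ \ge\ |a|\,\big|(y_1-Y_1)-(y_2-Y_2)\big|-C_1a^2/q .\tag{18}$$

We shall use test functions of the form

$$F(t,z)=\chi(t)\max_{|a|\le L}\Big(az-\frac{a^2}{2m(t)}\Big).$$

Here $\chi$ and $m>0$ are Lipschitz, $0\le\chi\le1$ and $\chi(t_*)=0$. We require $L=o(n^\beta)$ and $\min_tL/m(t)\to\infty$. The maximum is convex in $z$, lies in $[0,L|z|]$, and equals $mz^2/2$ for $|z|\le L/m$. Moreover $|F_z|=\chi\min\{L,m|z|\}$, so $F_z^2\le Lm|z|$.

**Lemma V.2.** *Consider a fluid control from $x$ that has a costate and satisfies (17). Define*

$$\Gamma=\frac g2+F_t-\frac{C_1F_z^2}{q}+\frac{\chi m}{2}\,\mathbf 1_{\{|Z|\le L/(2m)\}}\sum_i(\lambda_i+R_i)w_i^2 ,$$

*with $F$ evaluated at $(t,Z)$. Suppose that $\Gamma\ge\zeta(t)$ for all states and rates and almost all $t\le t_*$, where $0\le\zeta\le n$. Then, for large $n$,*

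$$J(x)-V(x)\gtrsim\int_0^{t_*}\zeta(t)\,dt .$$

*Proof:* A jump of $Z$ of size $\pm w_i$ changes $F$ by at least $\pm w_iF_z$, by convexity. If $|Z|\le L/(2m)$ and $n$ is large, the change exceeds this by exactly $\chi mw_i^2/2$. So, by (18) with $a=F_z$, the sum of $g$ and the drift of $F(t,Z(t))$ is at least $\Gamma$.

The process $F(t,Z(t))$ vanishes at times $0$ and $\tau\wedge t_*$. Hence $\mathbb E\int_0^{\tau\wedge t_*}g\ge\mathbb E\int_0^{\tau\wedge t_*}\zeta$ under any policy of finite cost. For $\tau\le t\le t_*$ we have $c\cdot x(t)\gtrsim n\ge\zeta(t)$. The result follows from Lemma V.1. ∎

### B. Overlapping routes

*Proof of Theorem V.1, part 1:* We keep every class $i\neq j$ empty, with $r_i=\lambda_i$, and take $\theta=\pi$.

Choose $\omega>0$ such that $W(\lambda+\omega e_j)=\omega\,\partial_jW(\lambda+\omega e_j)$. It exists because the left side is the larger at $\omega=0$ and the smaller for large $\omega$. Define $r_j$ backwards in time by

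$$r_j(T)=\lambda_j+\omega,\qquad\dot\pi_j=-c_j .$$

Then $r_j(t)-\lambda_j\asymp(1+T-t)^{1/(\gamma-1)}$. Choose $T$ so that $\int_0^T(r_j-\lambda_j)=n$. This gives $T\asymp n^\beta$.

Prices decrease on the links of $\mathcal L_j$ and are constant elsewhere. Therefore, for $i\neq j$,

$$c_i+\dot\pi_i\ge c_i-c_j\mu_j/\mu_i>0 .$$

So (14) and (15) hold. The left side of (16) vanishes at $T$, and its derivative is $(c+\dot\pi)\cdot\dot x=0$. Thus $\theta$ is a costate.

Choose links 1 and 2 in $\mathcal L_j$ such that some class uses exactly one of them. Then $w_j=0$ and $w\ne0$. Condition (17) holds with $t_*=T/2$, and $g\ge\delta|Z|$.

Take $b=q^{1/3}$, $L=\epsilon b^2$, $m=\epsilon b$ and $\chi=1-t/t_*$, where $\epsilon$ is a small constant. Then

$$|F_t|\le L|Z|/t_*=o(1)|Z|,\qquad C_1F_z^2/q\le C_1\epsilon^2|Z| .$$

For small $\epsilon$ and large $n$, it follows that

$$\Gamma\gtrsim|Z|+\chi b\,\mathbf 1_{\{|Z|\le b/2\}}\gtrsim\chi b .$$

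Lemma V.2 gives $J-V\gtrsim n^\beta q^{1/3}$. ∎

### C. The symmetric linear network

*Proof of Theorem V.1, part 2:* Both links run at the same speed $y$, with price $p=\gamma y^{\gamma-1}$ and final value $y(T)=2/\beta>2$. The control has two phases:

$$r=(0,y,y),\quad\dot p=-1\quad\text{on }[0,t_1);\qquad r=(y-1,1,1),\quad\dot p=-\tfrac12\quad\text{on }[t_1,T].$$

The price is continuous, and the durations are determined by

$$\int_0^{t_1}(y-1)\,dt=n,\qquad\int_{t_1}^T(y-2)\,dt=n+t_1 .$$

The first equation defines $t_1$ as a continuous decreasing function of $T-t_1$. The second then has a solution by the intermediate value theorem. We have $y-2\asymp y\asymp(1+T-t)^{1/(\gamma-1)}$ and $\int_0^T(y-2)=2n$, so $T\asymp n^\beta$. The two equations then give $t_1\asymp T-t_1\asymp n^\beta$.

Set $\theta=(2p-(t_1-t)_+,\ p,\ p)$. Since $\pi=(2p,p,p)$, condition (14) holds. The vector $c+\dot\theta$ is $0$ in the first phase and $(0,\frac12,\frac12)$ in the second, so (15) holds. The left side of (16) is

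$$|x(t)|+2y^\gamma-2py+4p-(t_1-t)_+ .$$

It vanishes at $T$. Its derivative is $(3-2y)+2y-4+1=0$ in the first phase and $(2-y)+y-2=0$ in the second. Thus $\theta$ is a costate. Condition (17) holds with $Z=X_1-X_2$ and $t_*=(t_1+T)/2$.

For a small constant $\epsilon$, take

$$L=n^{\beta-1/3},\qquad s(t)=L+(t_1-t)_+,\qquad m(t)=\epsilon q/s(t).$$

Let $\chi=1$ on $[0,t_1]$, decreasing linearly to $0$ at $t_*$. Note that $L^2/q=n^{1/3}\ge n^\beta/s(t)$, and that $L/m\ge n^{1/3}/\epsilon$.

On $[t_1,t_*]$ we have $g\ge|Z|/2$, $|F_t|=o(1)|Z|$ and $C_1F_z^2/q\le C_1\epsilon|Z|$. Hence $\Gamma\ge0$ there.

On $[0,t_1]$ we have $F_t=F_z^2/(2\epsilon q)$. For small $\epsilon$, therefore,

$$\Gamma\ge\tfrac12D(Y_1,y)+\tfrac12(t_1-t)R_0+F_z^2/q+\tfrac12mR_1\mathbf 1_{\{|Z|\le L/(2m)\}}\ \ge 0 .$$

For $t\le t_1-L$, at least one of the following cases occurs.

- If $|Z|>L/(2m)$, then $F_z^2/q\ge n^{1/3}/4$.
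- If $|Z|\le L/(2m)$ and $R_1\ge y/4$, then $mR_1\gtrsim n^\beta/s(t)$.
- If $R_0\ge y/4$, then $(t_1-t)R_0\gtrsim n^{2/3}$.
- If $Y_1=R_0+R_1\le y/2$, then $D(Y_1,y)\gtrsim n$.

In every case $\Gamma\gtrsim n^\beta/s(t)$. Lemma V.2 gives

$$J-V\gtrsim n^\beta\int_{2L}^{t_1}\frac{ds}{s}\gtrsim n^\beta\log n.\qquad∎$$

### D. The loss under continuous review

*Proof of Theorem V.1, part 3:* We first show that the policy uses $R_1\ge1$ whenever $X_1\ge1$.

In this network, the cones of Proposition III.1 are defined by the signs of $\xi_0$, $\xi_1$ and $\xi_0+\xi_1$. An extreme ray with $\xi_1>0$ is spanned by $(0,1)$ or $(-1,1)$. Both have $c\cdot\xi>0$, which (6) excludes. Hence $r_1$ is non-increasing along the optimal control from any state. Its average is $1+x_1/T$, so $\bar r_1\ge1$.

The network satisfies the assumptions of part 1 with $j=0$. We use the costate and the time $t_*$ constructed there, for which $Z=X_1$ and $g\ge\delta Z$. When $Z=0$ we have $Y_1=Y_2$, whereas $y_1-y_2=1$. Then (18) with $a=q/(2C_1)$ gives $g\gtrsim q$.

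Let $k=\lceil\sqrt q\,\rceil$ and $f(z)=\epsilon k(k-z)_+^2$. This function is convex and non-increasing. For $Z\ge1$, the bound $R_1\ge1$ shows that the drift of $f(Z)$ is at least

$$f(Z+1)-2f(Z)+f(Z-1).$$

This is non-negative, and it equals $2\epsilon k$ for $Z<k$. For $Z=0$ the drift is at least $-2\epsilon k^2$. So, for a small constant $\epsilon$, the sum of $g$ and the drift is $\gtrsim\sqrt q$ in every state.

The process $f(Z)$ starts at the maximum of $f$, so its expected integrated drift is non-positive. Hence $\mathbb E\int_0^{\tau\wedge t_*}g\gtrsim\sqrt q\,\mathbb E(\tau\wedge t_*)$. Lemma V.1 and (17) give

$$J^{\rm cr}-V\gtrsim n^\beta\sqrt q=n^{3/2-2/\gamma}.$$

By Theorem IV.2, $J-V\lesssim n^\beta q^{1/3}$, which is of smaller order. ∎

## VI. CONCLUSION

We determined the worst-case order of the fluid approximation error for draining a fixed bandwidth-sharing network with Poisson arrivals, exponential sizes and unbounded speeds. The answer changes at quadratic power. For $\gamma\le2$, continuous review achieves the best general error bound. For $\gamma>2$ it can miss that bound by a polynomial factor, while tracking a single fluid solution with a safety stock of order $n^{(\gamma-2)/(3\gamma)}$ achieves it.

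Our constants depend on the network, and particular networks or initial states may have smaller errors. The leading constant of the error, the effect of a fixed review period, and the case of binding capacity limits are not treated here.
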